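\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{A sharp stochastic separation theorem for every log-concave distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many random points in $\R^d$ can each be separated from all the others by a classifier built from that single point. For every isotropic log-concave distribution and every subexponential sample size, the answer is decided by the tail of the heaviest one-dimensional marginal. This gives a sharp criterion for exponential Fisher separability, and shows that the worst-case capacity of Fisher's discriminant is $\exp((2+o(1))\sqrt d)$. We also treat kernel feature maps, and find the minimax error exponent, up to constants, of linear correctors trained on legacy data.
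\end{abstract}

\maketitle

\section{Introduction}

An error made by a trained AI system on an input $x$ can often be repaired without retraining. One attaches a \emph{corrector}, which fires on $x$ and leaves other inputs alone. For whitened data the simplest choice is Fisher's discriminant, which fires on $y$ when
\begin{equation}\label{eq:fisher}
(x,y)\geq\alpha\|x\|^2,\qquad 0<\alpha\leq1.
\end{equation}
Stochastic separation theorems \cite{GT} assert that, even in a very large random sample, no point's corrector fires on any other point. For $\alpha=1$ this says that hard dot-product attention retrieves every stored pattern from itself. The same question therefore governs the capacity of modern Hopfield networks \cite{Ramsauer,LM}.

Gaussian samples remain separable at sizes exponential in the dimension $d$. Taking up a question of Donoho and Tanner \cite{DT}, Gorban et al.\ \cite{GGGMT} set out to describe the distributions which share this behaviour. Log-concave distributions have been the principal test case. Strongly log-concave ones have exponential capacity. A general isotropic log-concave one has capacity at least $ab^{\sqrt d}$ for unspecified constants, and the order $\sqrt d$ cannot be improved \cite{Augmented,GGGMT}. Grechuk, Gorban and Tyukin \cite{GGT} pursued explicit and optimal estimates, and obtained them for several special families; see also the overview in \cite{OneShot}. To our knowledge, three questions have remained open. Which log-concave distributions have exponential capacity? What is the capacity of the others? What is the optimal exponent for the whole class?

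A related argument appears in the analysis of few-shot learning by Sutton, Gorban and Tyukin \cite{SGT}. They expand the squared norm of an average into lengths and inner products, and so deduce that the average is localised from the \emph{localisation} and \emph{quasi-orthogonality} of the points. Our argument runs in the opposite direction. A weighted average of independent log-concave points is itself log-concave, so its length can be bounded below directly. It follows that two points can fail to be quasi-orthogonal only if both are unusually long. We then show that a point becomes unusually long essentially by moving far along one fixed direction.

Theorem~\ref{thm:main} turns this into a zero--one law for each distribution, and Corollary~\ref{cor:fisher} answers the three questions. The underlying estimates form Theorem~\ref{thm:loc}. Their closest predecessors are Paouris' inequality \cite{Paouris}, which compares the norm with the marginals up to universal constants, the deviation bounds of Gu\'edon and Milman \cite{GM}, and Bizeul's small-ball estimate \cite{Bizeul}. Locating the threshold requires a comparison which loses no constant factor. Finally, Theorem~\ref{thm:learn} shows that no linear corrector trained on polynomially many examples improves much on Fisher's.

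Section~\ref{sec:problem} states the problem and Section~\ref{sec:abstract} gives the general theory. Section~\ref{sec:geometry} describes the geometry of rare events on which that theory rests. Particular distributions and correctors are examined in Section~\ref{sec:families}, and Section~\ref{sec:conclusion} concludes. Notation and quoted results are collected in Appendix~\ref{sec:notation}.

\section{The separation problem}\label{sec:problem}

Let $\mu$ be a probability distribution on $\R^d$ with a log-concave density. Unless stated otherwise it is \emph{isotropic}, meaning that it has mean zero and identity covariance. Both properties pass to orthogonal projections. They also pass to $aX+bX'$ when $X,X'\sim\mu$ are independent and $a^2+b^2=1$.

We describe a rotation-invariant corrector by a continuous function $\Delta:(0,\infty)^2\times\R\to\R$ which does not depend on $d$. The corrector of $x$ \emph{fires} on $y$ if
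\[
\Delta\Big(\frac{\|x\|^2}{d},\frac{\|y\|^2}{d},\frac{(x,y)}{d}\Big)\geq0.
\]
Fisher's discriminant corresponds to $\Delta(a,b,c)=c-\alpha a$. A sample is \emph{separable} if no point's corrector fires on another point of the sample.

\begin{problem}[Separation capacity]\label{prob}
Given $\mu$ and $\Delta$, find the sizes $M$ at which $M$ independent points from $\mu$ are separable with high probability.
\end{problem}

Asymptotic statements refer to arbitrary sequences of distributions with $d\to\infty$.

\section{Abstract theory of one-shot separation}\label{sec:abstract}

The solution involves one function of the distribution and one of the corrector.

\begin{definition}[Tail and response functions]
For $r\geq0$, the \emph{directional tail function} of $\mu$ is
\[
I(r)=-\log\sup_{\|\theta\|=1}\mu\{x:(\theta,x)\geq r\sqrt d\}.
\]
The \emph{response functions} of $\Delta$ are
\[
\Gamma(u,v)=\Delta(1+u^2,1+v^2,uv),\qquad
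\Gamma^*(r)=\max_{0\leq u,v\leq r}\Gamma(u,v).
\]
\end{definition}

To interpret $\Gamma$, take two orthogonal points of length $\sqrt d$ and displace them by $u\sqrt d$ and $v\sqrt d$ along a third orthogonal direction. Then $\Gamma(u,v)$ is the response of the corrector. Displacements of size $r\sqrt d$ along a fixed direction first appear in samples of size about $e^{I(r)}$. The one-dimensional facts (Q1) of Appendix~\ref{sec:notation} give
\begin{equation}\label{eq:I}
I(r)\geq r\sqrt d-1,\qquad I(\lambda r)\leq\lambda I(r)+1\quad(0<\lambda\leq1).
\end{equation}

\subsection{Solution to the separation problem}

The main result says that, at subexponential sample sizes, such displacements are the only cause of failure.

\begin{thm}[Sharp stochastic separation]\label{thm:main}
Fix $r>0$, and let $X_1,\dots,X_M$ be independent samples from an isotropic log-concave distribution on $\R^d$.
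\begin{enumerate}
\item[(a)] Suppose that $\Delta$ is nondecreasing in its last argument and $\Gamma^*(r)<0$. There are $c,d_0>0$, depending only on $\Delta$ and $r$, such that if $d\geq d_0$ and
\[
\log M\leq\min\{I(r),cd\},
\]
then the sample is separable with probability at least $1-e^{-c\sqrt d}$.
\item[(b)] Suppose that $\Gamma^*(r)>0$. If $I(r)=o(d)$ and $\log M\geq I(r)$, then the probability that the sample is separable tends to zero.
\end{enumerate}
\end{thm}

\begin{proof}
We use the three estimates of Theorem~\ref{thm:loc} below.

(a) Choose $r<r_1<r_2$ with $\Gamma^*(r_2)<0$, and put $t=\min\{I(r),cd\}$. By \eqref{eq:I} and Theorem~\ref{thm:loc}(ii), for small $c$ we have
\[
P\big(\max_i\|X_i\|^2\geq(1+r_2^2)d\big)\leq\exp\Big(t-\frac{r_1}{r}(t-1)\Big)=e^{-\Omega(\sqrt d)}.
\]
Fix $\delta>0$. Apply Theorem~\ref{thm:loc}(i) with $w=\delta\sqrt d$ to $aX_i+bX_j$, for all $i\neq j$ and all $(a,b)$ in a fine finite net of the unit circle. The total failure probability is $O(M^2e^{-\delta^2d/8})$, which is exponentially small if $c\leq\delta^2/32$. Outside these two exceptional events,
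\[
a^2\|X_i\|^2+b^2\|X_j\|^2+2ab(X_i,X_j)\geq(1-2\delta)^2d
\qquad\text{whenever }a^2+b^2=1.
\]
Thus the Gram matrix of each pair, divided by $d$, lies in the compact set
\[
\mathcal G_\delta=\{G: G\succeq(1-2\delta)^2\mathrm{Id},\ \ G_{11},G_{22}\leq1+r_2^2\}.
\]
Any $G\in\mathcal G_0$ has $G_{11}=1+u^2$, $G_{22}=1+v^2$ and $G_{12}\leq uv$ for some $u,v\in[0,r_2]$. Hence $\Delta\leq\Gamma^*(r_2)<0$ on $\mathcal G_0$. By compactness, $\Delta<0$ on $\mathcal G_\delta$ for small $\delta$. Choosing first $\delta$ and then $c$ proves (a).

(b) By continuity there are $u,v\in(0,r)$ with $\Gamma(u,v)>0$. Fix $\delta>0$, and let $S_u,S_v$ be the sets in Theorem~\ref{thm:loc}(iii). Both $M\mu(S_u)$ and $M\mu(S_v)$ tend to infinity. So, with probability tending to one, the first half of the sample meets $S_u$ and the second half meets $S_v$.

Let $X,X'$ be the first such points. They are independent, with laws $\mu(\cdot\,|S_u)$ and $\mu(\cdot\,|S_v)$, so their joint law is at most $e^{o(d)}\mu\otimes\mu$. Theorem~\ref{thm:loc}(i), applied in $\theta^\perp$, shows that
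\[
\|X_\perp\pm X'_\perp\|^2\geq2(1-\delta)^2d
\]
for both signs, with probability tending to one. Since $\|X_\perp\|,\|X'_\perp\|\leq(1+\delta)\sqrt d$, this forces $|(X_\perp,X'_\perp)|\leq4\delta d$. The arguments of $\Delta$ for this pair are therefore within $O(\delta)$ of $(1+u^2,1+v^2,uv)$. For small $\delta$ the corrector of $X$ fires on $X'$.
\end{proof}

\subsection{Localisation of log-concave data}

The next theorem says that short points are exponentially rare, that long points are no more common than the marginals suggest, and that the displaced points used above really occur.

\begin{thm}[Localisation]\label{thm:loc}
Let $\mu$ be isotropic and log-concave on $\R^d$.
\begin{enumerate}
\item[(i)] For all $\xi\in\R^d$ and $w\geq0$,
\[
\mu\{\|x-\xi\|<\sqrt d-w\}\leq e^{-w^2/8}.
\]
\item[(ii)] For $0<r<r'$ there are $c,d_0>0$, depending only on $r,r'$, such that for $d\geq d_0$,
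\[
\mu\{\|x\|^2\geq(1+r'^2)d\}\leq\exp(-\min\{I(r),cd\}).
\]
\item[(iii)] Fix $r>0$ and suppose that $I(r)=o(d)$. There is a unit vector $\theta$ such that, for all fixed $u\in(0,r)$ and $\delta>0$, the set
\[
S_u=\big\{x:|(\theta,x)-u\sqrt d|\leq\delta\sqrt d,\ \ \big|\|x_\perp\|-\sqrt d\big|\leq\delta\sqrt d\big\}
\]
satisfies $\mu(S_u)\geq\exp(-(u/r+o(1))I(r))$. Here $x_\perp=x-(\theta,x)\theta$.
\end{enumerate}
\end{thm}

Parts (ii) and (iii) are proved in Section~\ref{sec:geometry}. Part (i) combines a transport argument, in the spirit of \cite{CE}, with the Stein kernel of Appendix~\ref{sec:stein}.

\begin{proof}[Proof of (i)]
A bound on the measure of an open ball survives weak limits. By convolving with a small Gaussian, restricting to a large ball and whitening, we may therefore assume that $\mu$ is regular in the sense of (Q6). Let $f$ be its density, let $B$ be the ball in question, and suppose that $\mu(B)=e^{-t}>0$.

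Let $T$ be the Brenier map from $\mu$ to $\mu(\cdot\,|B)$, and let $\ell_1,\dots,\ell_d$ be the eigenvalues of $\nabla T$. By (Q3), $f(x)=e^tf(Tx)\det\nabla T(x)$ for $\mu$-almost every $x$. Using (Q3) again, and then log-concavity,
\[
1\geq\int_{\{f>0\}} f\Big(\frac{x+Tx}2\Big)\det\frac{\mathrm{Id}+\nabla T}2\,dx
\geq e^{-t/2}\,\E_\mu\prod_i\frac{1+\ell_i}{2\sqrt{\ell_i}}.
\]
Since
\[
\log\frac{1+\ell}{2\sqrt\ell}=-\frac12\log\Big(1-\frac{(1-\ell)^2}{(1+\ell)^2}\Big)\geq\frac{(1-\ell)_+^2}8,
\]
Jensen's inequality gives $\E_\mu\|(\mathrm{Id}-\nabla T)_+\|_{\rm HS}^2\leq4t$.

Take $(X,H)$ from Lemma~\ref{lem:stein}. We may regard $T$ as the gradient of a Lipschitz convex function on $\R^d$. Its mollifications have positive semidefinite derivatives, which converge to $\nabla T$ almost everywhere. Applying \eqref{eq:stein} to them and using Fatou's lemma yields
\[
\E(X,TX)\geq\E\tr(H\nabla T)\geq d-\E\tr\big(H(\mathrm{Id}-\nabla T)_+\big)\geq d-\sqrt{2d}\sqrt{4t}.
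\]
On the other hand, $\E(X,TX)=\E(X,TX-\xi)\leq\sqrt d(\sqrt d-w)$. Hence $t\geq w^2/8$.
\end{proof}

\section{Geometric interpretation of rare events}\label{sec:geometry}

We now show that an event of probability $e^{-t}$, with $t=o(d)$, can displace the data in only $e^{o(t)}$ essentially different ways. This is why a single direction suffices in Theorem~\ref{thm:loc}(ii).

Write $m(\nu)$ for the mean of a distribution $\nu$, and $V(\nu)=\E_\nu\|X-m(\nu)\|^2$. Data processing gives, for every set $S$,
\begin{equation}\label{eq:dp}
\nu(S)\log(1/\mu(S))\leq\KL(\nu\|\mu)+1.
\end{equation}
Take $S$ to be the ball of radius $(1-\delta)\sqrt d$ about $m(\nu)$. Theorem~\ref{thm:loc}(i) then gives
\begin{equation}\label{eq:nocontract}
V(\nu)\geq(1-2\delta)d-8\delta^{-2}(\KL(\nu\|\mu)+1),\qquad0<\delta<1.
\end{equation}

For $s>0$ and $y\in\R^d$, we use the tilted distributions of Eldan's stochastic localisation \cite{Eldan},
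\[
\mu_y(dx)=\exp\big((y,x)-\tfrac s2\|x\|^2-\Lambda(y)\big)\mu(dx),
\]
where $\Lambda(y)$ is the normalising constant. For these, \eqref{eq:nocontract} has a converse. Throughout this section, error terms are uniform in everything except the parameters declared fixed.

\begin{lemma}\label{lem:round}
Fix $C$. If $s\to0$, $sd\geq1$ and $\Lambda(y)\leq Csd$, then $V(\mu_y)\leq(1+o(1))d$.
\end{lemma}

\begin{proof}
We have $\KL(\mu\|\mu_y)=\Lambda(y)+sd/2=O(sd)$. Fix $\epsilon>0$. Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of the covariance of $\mu_y$ which exceed $1+\epsilon$. By (Q2), they are at most $1/s$. Project both distributions onto the span of the corresponding eigenvectors, which does not increase the divergence.

Whiten the projection of $\mu_y$ and use it as the reference distribution in \eqref{eq:nocontract}. This gives
\[
\frac{k}{1+\epsilon}\geq\sum_i\frac1{\sigma_i}\geq(1-2\delta)k-8\delta^{-2}(\KL(\mu\|\mu_y)+1).
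\]
Taking $\delta$ small in terms of $\epsilon$, we obtain $k=O(sd)$.

The projection of $\mu$ has differential entropy at most $\frac k2\log(2\pi e)$. By (Q4), the projection of $\mu_y$ has density at most $C_0^k\prod_i\sigma_i^{-1/2}$. Hence $\KL(\mu\|\mu_y)\geq\frac12\sum_i\log\sigma_i-O(k)$, and so $\sum_i(1+\log\sigma_i)=O(sd)$. Because $\sigma/(1+\log\sigma)$ increases on $[1,\infty)$,
\[
\sum_i\sigma_i\leq\frac{1/s}{1+\log(1/s)}\,O(sd)=o(d).
\]
The other eigenvalues sum to at most $(1+\epsilon)d$, and $\epsilon$ was arbitrary.
\end{proof}

Now let $t\to\infty$ with $t=o(d)$, and fix $R\geq1$. The set of displacements available at cost $t$ is
\[
\mathcal H(t,R)=\{m(\nu):\KL(\nu\|\mu)\leq t,\ \E_\nu\|X\|^2\leq Rd\}.
\]
It is bounded and convex, and it contains the origin.

\begin{lemma}\label{lem:realise}
Fix $\lambda\in(0,1)$ and $\eta>0$. For each $h\in\mathcal H(t,R)$ there is a distribution $\nu'$ with
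\[
m(\nu')=\lambda h,\qquad\KL(\nu'\|\mu)\leq(\lambda+\eta)t,\qquad V(\nu')\leq(1+o(1))d.
\]
\end{lemma}

\begin{proof}
Let $\nu$ witness $h\in\mathcal H(t,R)$, and put $s=2\eta t/(Rd)$. For every $y$, the nonnegative functional $J(\pi)=\KL(\pi\|\mu)+\frac s2\E_\pi\|X\|^2$ satisfies
\[
J(\pi)=(y,m(\pi))-\Lambda(y)+\KL(\pi\|\mu_y).
\]
The function $\Lambda$ is finite everywhere, so the means $m(\mu_y)=\nabla\Lambda(y)$ fill the interior of the support of $\mu$. That interior contains $\lambda h$, so we may choose $y$ with $m(\mu_y)=\lambda h$. Then
\[
0\leq J(\mu_y)=\lambda(y,h)-\Lambda(y)\leq\lambda J(\nu)-(1-\lambda)\Lambda(y).
\]
It follows that $\Lambda(y)\leq\lambda J(\nu)/(1-\lambda)=O(sd)$, so Lemma~\ref{lem:round} applies. Also $J(\nu)\leq(1+\eta)t$ and $-\Lambda(y)\leq J(\mu)\leq\eta t$, so $J(\mu_y)\leq(\lambda+\eta)t$. Take $\nu'=\mu_y$.
\end{proof}

\begin{lemma}[Few displacements]\label{lem:few}
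For fixed $\delta>0$, the set $\mathcal H(t,R)$ is covered by $e^{o(t)}$ balls of radius $\delta\sqrt d$.
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_n$ be a maximal $\delta\sqrt d$-separated subset, and fix $\lambda\in(0,1)$. Lemma~\ref{lem:realise} provides distributions $\nu_i$ with means $\lambda h_i$, with $\KL(\nu_i\|\mu)\leq2\lambda t$ and with $V(\nu_i)\leq(1+o(1))d$. We show that a single example from $\nu_i$ identifies $i$.

Choose $i$ uniformly and draw $X\sim\nu_i$. Then draw $j$ afresh from the posterior law of $i$ given $X$. The indices are conditionally independent given $X$, so $\mathrm{MI}(X;i,j)\leq2\,\mathrm{MI}(X;i)$. Consequently
\[
\E\KL(\mathrm{law}(X|i,j)\|\mu)=\mathrm{MI}(X;i,j)+\KL(\mathrm{law}(X)\|\mu)
\leq2\,\E\KL(\nu_i\|\mu)=o(d).
\]
By \eqref{eq:nocontract}, the conditional mean $W=\E[X|i,j]$ satisfies $\E\|X-W\|^2\geq(1-o(1))d$. Pythagoras' theorem gives
\[
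\E\|W-\lambda h_i\|^2=\E\|X-\lambda h_i\|^2-\E\|X-W\|^2=o(d),
\]
and the same holds with $j$ in place of $i$. Thus $\E\|h_i-h_j\|^2=o(d)$, and $P(i\neq j)\to0$. By Fano's inequality,
\[
(1-o(1))\log n-1\leq\mathrm{MI}(i;j)\leq\mathrm{MI}(i;X)\leq2\lambda t.
\]
Since $\lambda$ was arbitrary, $\log n=o(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}(ii)]
If the claim fails, there is a sequence of distributions and numbers $t\leq I(r)$ such that
\[
t=\Omega(\sqrt d),\qquad t=o(d),\qquad\mu\{\|x\|\geq\rho\}>e^{-t},
\]
where $\rho^2=(1+r'^2)d$.

\emph{Restriction to a shell.} Let $A=\{\rho\leq\|x\|\leq2\rho\}$ and $R=4(1+r'^2)$. The function $F(a)=\mu\{\|x\|\leq a\}$ is log-concave. Markov's inequality gives $F(\rho)\geq r'^2/(1+r'^2)$, and (Q1) gives $1-F(d^2\rho)\leq2de^{1-d^2}$. Hence
\[
\tfrac12e^{-t}\leq\log\frac{F(d^2\rho)}{F(\rho)}\leq d^2\log\frac{F(2\rho)}{F(\rho)}\leq\frac{d^2\mu(A)}{F(\rho)}.
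\]
So $\mu(A)\geq e^{-t'}$ with $t'=(1+o(1))t$. Put $\nu=\mu(\cdot\,|A)$, for which $\KL(\nu\|\mu)\leq t'$.

\emph{Extraction of a displacement.} Fix $r<r_1<r_2<r'$ and a large $L$, and let $s=Lt'/d$. Draw $X\sim\nu$ and observe $Y=sX+\sqrt s\,G$, where $G$ is an independent standard Gaussian vector. Let $\nu_Y$ be the posterior law of $X$. Under the prior $\mu$ the posterior would be $\mu_Y$. The chain rule gives
\[
\E\KL(\nu_Y\|\mu_Y)\leq t',\qquad
\E\KL(\nu_Y\|\mu)=\KL(\nu\|\mu)+\mathrm{MI}(X;Y)\leq t'+\tfrac12sRd.
\]
Next, $\E e^{\Lambda(\sqrt sG)}=1$, and the likelihood ratio of $sx+\sqrt sG$ to $\sqrt sG$ has second moment $e^{s\|x\|^2}$. The Markov and Cauchy--Schwarz inequalities therefore give $P(\Lambda(Y)>2sRd)\leq e^{-sRd/2}\to0$. With probability at least $1/3$, all of the following hold:
\[
\KL(\nu_Y\|\mu_Y)\leq4t',\qquad m(\nu_Y)\in\mathcal H((4+2LR)t',R),\qquad\Lambda(Y)\leq2sRd.
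\]
The functional $\sqrt V$ is $1$-Lipschitz for the Wasserstein distance $W_2$. On this event, (Q2) and Lemma~\ref{lem:round} give
\[
\sqrt{V(\nu_Y)}\leq\sqrt{V(\mu_Y)}+\sqrt{8t'/s}\leq\big(1+\sqrt{8/L}+o(1)\big)\sqrt d.
\]
As $\nu_Y$ is supported on $A$, for large $L$ we obtain $\|m(\nu_Y)\|^2\geq\rho^2-V(\nu_Y)\geq r_2^2d$.

\emph{Reduction to one direction.} Let $\delta=(r_2-r_1)/3$. By Lemma~\ref{lem:few}, the event above has a subevent $\mathcal E$, determined by $Y$ and of probability $e^{-o(t)}$, on which $m(\nu_Y)$ stays in one ball of radius $\delta\sqrt d$. Let $\theta$ be the direction of one of these means. Then
\[
\E[(\theta,X)\,|\,\mathcal E]\geq(r_2-2\delta)\sqrt d=(r_1+\delta)\sqrt d.
\]
Since $\|X\|\leq\sqrt{Rd}$, it follows that $P((\theta,X)\geq r_1\sqrt d\,|\,\mathcal E)\geq\delta/\sqrt R$. Therefore
\[
\mu\{(\theta,x)\geq r_1\sqrt d\}\geq\mu(A)P(\mathcal E)\,\delta/\sqrt R\geq e^{-(1+o(1))t}.
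\]
Now \eqref{eq:I} gives $I(r)\leq(r/r_1+o(1))t$, which contradicts $t\leq I(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}(iii)]
Let $t=I(r)$ and $R=1+9r^2$. Part (ii), applied with the radii $2r<3r$, and \eqref{eq:I} give $\mu\{\|x\|^2>Rd\}\leq e^{2-2t}$ for large $d$. Condition $\mu$ on the intersection of $\{\|x\|^2\leq Rd\}$ with a nearly extremal halfspace in the definition of $I(r)$. The mean of the result lies in $\mathcal H(t+2,R)$ and has norm at least $r\sqrt d$. By convexity, $r\sqrt d\,\theta\in\mathcal H(t+2,R)$ for some unit vector $\theta$.

Lemma~\ref{lem:realise}, with $\lambda=u/r$, gives $\nu'$ such that $\KL(\nu'\|\mu)\leq(u/r+\eta)(t+2)$ and
\[
\E_{\nu'}\big[((\theta,X)-u\sqrt d)^2+\|X_\perp\|^2\big]\leq(1+o(1))d.
\]
By part (i) in $\theta^\perp$ and \eqref{eq:dp}, we have $\|X_\perp\|^2\geq(1-o(1))d$ with $\nu'$-probability tending to one. These two bounds force $\nu'(S_u)\to1$. Applying \eqref{eq:dp} to $S_u$ gives $\log(1/\mu(S_u))\leq(u/r+\eta+o(1))t$, and $\eta$ was arbitrary.
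\end{proof}

\section{Estimates for families of correctors}\label{sec:families}

\subsection{Fisher's discriminant}

Here $\Gamma(u,v)=uv-\alpha(1+u^2)$. Its maximum over $[0,r]^2$ is attained at $v=r$ and $u=\min\{r,r/(2\alpha)\}$. So $\Gamma^*$ changes sign at
\[
r_\alpha=\begin{cases}\sqrt{\alpha/(1-\alpha)},&0<\alpha\leq1/2,\\ 2\alpha,&1/2\leq\alpha\leq1.\end{cases}
\]
The \emph{capacity} $M^*$ is the largest $M$ at which the sample is separable with probability at least $1/2$.

\begin{cor}[Fisher capacity]\label{cor:fisher}
For the corrector \eqref{eq:fisher} and isotropic log-concave data, the following hold.
\begin{enumerate}
\item[(a)] We have $M^*\geq e^{\Omega(d)}$ if $I(r)=\Omega(d)$ for some $r<r_\alpha$, and only if $I(r)=\Omega(d)$ for every $r>r_\alpha$.
\item[(b)] If $0<r<r_\alpha<r'$ and $I(r')=o(d)$, then $I(r)-1\leq\log M^*\leq I(r')$ for large $d$.
\item[(c)] We always have $\log M^*\geq(r_\alpha-o(1))\sqrt d$. Equality holds for the uniform distribution on a simplex.
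\item[(d)] For independent coordinates with density proportional to $e^{-|z/\sigma|^p}$, where $1\leq p<2$ and $\sigma$ gives unit variance, $\log M^*=(1+o(1))(r_\alpha\sqrt d/\sigma)^p$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main}, passing to a subsequence for the necessity in (a).

The lower bound in (c) follows from \eqref{eq:I}. A barycentric coordinate of the simplex has tail $(1-z)^d$, and its mean and standard deviation are both $(1+o(1))/d$. Hence $I(r)=(r+o(1))\sqrt d$, and (b) applies.

For (d), a coordinate direction gives $I(r)\leq(1+o(1))(r\sqrt d/\sigma)^p$. Chernoff's bound gives $I(r)\geq\inf_{\|\xi\|\geq r\sqrt d}\sum_i\psi(\xi_i)$, where $\psi$ is the Cram\'er transform of one coordinate. Given $\epsilon>0$, there are $z_0,c>0$ such that $\psi(z)\geq(1-\epsilon)|z/\sigma|^p$ for $|z|\geq z_0$, and $\psi(z)\geq cz^2$ otherwise. If the sum is $o(d)$, the coordinates with $|\xi_i|<z_0$ contribute $o(d)$ to $\|\xi\|^2$. For the others, $\sum|\xi_i|^p\geq(\sum\xi_i^2)^{p/2}$. This gives the matching lower bound on $I(r)$, and (b) applies again.
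\end{proof}

In particular, hard attention stores $\exp((2-o(1))\sqrt d)$ patterns from any whitened log-concave distribution, and the constant $2$ is optimal.

\subsection{Kernel feature maps}

In the feature space of a kernel $\kappa$, the corrector \eqref{eq:fisher} fires when $\kappa(x,y)\geq\alpha\kappa(x,x)$. Let $0<\alpha<1$.

\subsubsection{Dot-product kernels}
Suppose that $\kappa(x,y)=g((x,y)/d)$, with $g$ continuous and $g(2)>0$. This includes polynomial and softmax kernels. Then $\Gamma(1,2)=(1-\alpha)g(2)>0$. By Theorem~\ref{thm:main}(b), no such kernel has capacity above $\exp((2+o(1))\sqrt d)$ on the simplex.

\subsubsection{The cosine kernel}
Here $\Gamma^*(r)=r^2/(1+r^2)-\alpha$. Corollary~\ref{cor:fisher} holds with $r_\alpha$ replaced by $\sqrt{\alpha/(1-\alpha)}$. Normalising the data thus improves the constant for $\alpha>1/2$, but leaves the order $\sqrt d$ unchanged.

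\subsubsection{Gaussian kernels}
The corrector fires when $\|x-y\|\leq\beta\sqrt{2d}$, where $\beta$ depends on $\alpha$ and the bandwidth. If $\beta<1$, Theorem~\ref{thm:loc}(i) applied to $(X_i-X_j)/\sqrt2$ bounds the probability of failure by $M^2e^{-(1-\beta)^2d/8}$. A localised feature map therefore restores exponential capacity for every isotropic log-concave distribution.

\subsection{Trained linear correctors}

When $\mu$ is known, there are halfspaces through a random point whose expected mass is $e^{-\Omega(d)}$, by \cite{BGP} and (Q4). We now ask how much of this can be learned. A \emph{trained linear corrector} receives $N$ legacy points and a point $X$, and returns a halfspace containing $X$. Its \emph{risk} is the probability that a further point $Y$ lies in this halfspace, when all $N+2$ points are independent samples from $\mu$.

\begin{thm}[Learning a corrector]\label{thm:learn}
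There are universal $c,C>0$ such that, for large $d$ and $d^2\leq N\leq e^d$, the minimax risk over centred log-concave distributions lies between
\[
\exp\big(-C\sqrt{d\log N}\big)\quad\text{and}\quad\exp\big(-c\sqrt{d\log N}\big).
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} As in \cite{SGT}, we combine a density bound with a volume estimate. Let $t=c_1\log N$, $p=e^{-t}$ and $L=c_2\sqrt{d/t}$. Here $c_2$ is small, and $c_1\leq1/8$ is small enough that $L\geq1$.

Call an open halfspace \emph{light} if its empirical mass is at most $2p$, and let $K$ be the set of points lying in no light halfspace. If $X\notin LK$, return a dilate $LB\ni X$ of a light halfspace $B$. Otherwise return any halfspace containing $X$. The analysis is invariant under linear maps, so take $\mu$ isotropic.

By the Vapnik--Chervonenkis inequality, with probability at least $1-e^{-d}$ the empirical and true masses of every halfspace differ by $O(\sqrt{d/N})\leq p$. Assume this. A light $B$ has $\mu(B)\leq3p$, so (Q1) gives $\mu(LB)\leq e^{-L(t-3)}$.

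By Markov's inequality, each halfspace $\{x:(\theta,x)>e(\E_\mu|(\theta,X)|^t)^{1/t}\}$ is light. Hence $K\subset eZ_t$. By (Q4) and (Q5), $\mu(LK)\leq(ec_2C_0C_1)^d\leq e^{-d}$. The risk is at most $2e^{-d}+e^{-L(t-3)}$, as required.

\emph{Lower bound.} Put $s=2\sqrt{\log N}$. Let $h(z)=z^2/2$ for $|z|\leq s$, and $h(z)=s|z|-s^2/2$ otherwise. For a uniformly random unit vector $\theta$, let $\mu$ have density proportional to $\exp(-h((\theta,x))-\|x_\perp\|^2/2)$. This density is at least $1-O(N^{-2})$ times the standard Gaussian one. At the cost of a factor $2$ in the risk, we may therefore take the legacy points to be Gaussian and independent of $\theta$.

Since $h(z)\leq s|z|$, the event $\{(\theta,X)\geq\sqrt d,\ \|X\|^2\leq4d\}$ has probability $e^{-O(s\sqrt d)}$. Condition on it. The returned halfspace contains $\{y:(\omega,y)\geq(\omega,X)\}$ for some $\omega\neq0$. If $(\omega,X)\leq0$, its mass is at least $1/2$.

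Suppose that $(\omega,X)>0$. Given the legacy points, $X$ and $(\theta,X)$, the component of $\theta$ orthogonal to $X$ is symmetrically distributed. So, with conditional probability at least $1/2$,
\[
(\omega,\theta)\geq\frac{(\omega,X)(\theta,X)}{\|X\|^2}\geq\frac{(\omega,X)}{4\sqrt d}.
\]
The halfspace then contains every $Y$ with $(\theta,Y)\geq4\sqrt d$ and $(\omega,Y_\perp)\geq0$. This event has probability $e^{-O(s\sqrt d)}$. Multiplying these probabilities proves the bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Below exponential sample sizes, the separability of log-concave data is decided by one-dimensional marginals. This identifies the distributions with exponential Fisher capacity, locates the threshold for the others, and gives the optimal exponent for the class. Dot-product kernels retain the worst-case order $\sqrt d$, and training on polynomially many examples gains only a factor $\sqrt{\log d}$. Localised kernels remove the obstruction altogether.

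The results have three limitations. When the capacity is exponential, we do not determine its rate. Theorem~\ref{thm:main} makes no assertion at the critical radius itself. Finally, the constants in Theorem~\ref{thm:loc}(ii) are not explicit, so estimates for use in moderate dimensions would need further work.

\appendix

\section{Notation and quoted results}\label{sec:notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $(\cdot)_+$ for the positive part of a number or symmetric matrix. Relative entropy is $\KL$, mutual information is $\mathrm{MI}$, and logarithms are natural.

\begin{itemize}
\item[(Q1)] If $Z$ is isotropic and log-concave on $\R$, then $P(Z\geq z)$ is log-concave in $z$, is at least $1/e$ at $z=0$, and is at most $e^{1-z}$ \cite{LV}.

\item[(Q2)] Under a density $e^{-\varphi}$ with $\nabla^2\varphi\succ0$, we have $\operatorname{Var}g\leq\E((\nabla^2\varphi)^{-1}\nabla g,\nabla g)$ \cite{BL}. If the density of $\pi$ is $e^{-s\|x\|^2/2}$ times a log-concave function, then its covariance is at most $\mathrm{Id}/s$, and $W_2(\nu,\pi)^2\leq2\KL(\nu\|\pi)/s$ for all $\nu$ \cite{BL,OV}.

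\item[(Q3)] Between probability densities $f$ and $g$ there is a transport map $T$ which is the gradient of a convex function. Its almost-everywhere derivative satisfies $f=(g\circ T)\det\nabla T$ almost everywhere on $\{f>0\}$. For $S=(\mathrm{Id}+T)/2$ and $q\geq0$, we have $\int_{\{f>0\}}(q\circ S)\det\nabla S\leq\int q$ \cite{McCann}.

\item[(Q4)] A log-concave density on $\R^k$ with covariance $\Sigma$ is bounded by $C_0^k(\det\Sigma)^{-1/2}$, with $C_0$ universal. This is the slicing theorem of Klartag and Lehec \cite{KL}.

\item[(Q5)] Let $\mu$ be isotropic and log-concave, and $2\leq t\leq d$. The convex body $Z_t$ with support function $(\E_\mu|(\theta,X)|^t)^{1/t}$ has volume at most $(C_1\sqrt{t/d})^d$, with $C_1$ universal \cite{Paouris}.

\item[(Q6)] Call a centred $\mu$ \emph{regular} if it has density $e^{-U}$ on a bounded open convex set, where $U$ is smooth and convex with all derivatives bounded. There is then a smooth convex $\varphi$ on $\R^d$ such that $\nabla\varphi$ transports the probability density $e^{-\varphi}$ to $\mu$. The Hessian $\nabla^2\varphi$ is positive definite and bounded, and $\log\det\nabla^2\varphi=U(\nabla\varphi)-\varphi$ \cite{Klartag}.
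\end{itemize}

\section{A Stein kernel}\label{sec:stein}

The kernel below is Fathi's \cite{Fathi}. We recall the bound on its second moment, and the proof, from Chen and Klartag's account of the sharp thin-shell inequality \cite{CK}. We claim no novelty for it, and include the argument so that it can be checked here.

\begin{lemma}\label{lem:stein}
Let $\mu$ be regular and isotropic. There are jointly distributed $X\sim\mu$ and $H\succeq0$, with $\E H=\mathrm{Id}$ and $\E\tr H^2\leq2d$, such that
\begin{equation}\label{eq:stein}
\E(X,F(X))=\E\tr(H\nabla F(X))
\end{equation}
for every smooth $F:\R^d\to\R^d$.
\end{lemma}

\begin{proof}
Take $\varphi$ from (Q6), let $Z$ have density $e^{-\varphi}$, and set $X=\nabla\varphi(Z)$ and $H=\nabla^2\varphi(Z)$. Integration by parts gives \eqref{eq:stein} and $\E H=\E XX^\top=\mathrm{Id}$.

Write $H^{ij}$ for the entries of $H^{-1}$, use subscripts for derivatives, and sum over repeated indices. By the equation in (Q6),
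\[
\mathcal Lg:=e^{\varphi}\operatorname{div}(e^{-\varphi}H^{-1}\nabla g)=H^{ij}g_{ij}-U_j(\nabla\varphi)g_j.
\]
Differentiating that equation twice gives
\[
\mathcal L\varphi_{kl}=-\varphi_{kl}+H^{ia}H^{jb}\varphi_{ijk}\varphi_{abl}+(H\,\nabla^2U\,H)_{kl}.
\]
Since $U$ is convex, $\mathcal L(\frac12\tr H^2)\geq D+Q-\tr H^2$, where
\[
D=H^{ab}\varphi_{kla}\varphi_{klb},\qquad Q=\varphi_{kl}H^{ia}H^{jb}\varphi_{ijk}\varphi_{abl}.
\]
In an eigenbasis of $H$ with eigenvalues $\ell_i$, symmetrising gives
\[
Q-D=\sum_{i,j,k}\varphi_{ijk}^2\,
\frac{\ell_i^2+\ell_j^2+\ell_k^2-\ell_i\ell_j-\ell_j\ell_k-\ell_k\ell_i}{3\ell_i\ell_j\ell_k}\geq0.
\]

To integrate, note that $\mathcal L\varphi$ is bounded. Testing it against $(a-\varphi)_+$ shows that
\[
\E\big[(H^{-1}\nabla\varphi,\nabla\varphi);\ \varphi<a\big]=O(a)\qquad(a\to\infty).
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The compactly supported function $\chi_a=\chi(\varphi/a)$ then satisfies $\E|\mathcal L\chi_a|=O(1/a)$. As $H$ is bounded,
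\[
\E[\chi_a(2D-\tr H^2)]\leq\E[\chi_a\mathcal L(\tfrac12\tr H^2)]=\E[\tfrac12\tr H^2\,\mathcal L\chi_a]\to0.
\]
Hence $2\,\E D\leq\E\tr H^2$. Finally, (Q2) applied to each entry of $H$ gives $\E\tr H^2-d\leq\E D$. Together these give $\E\tr H^2\leq2d$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bizeul} P. Bizeul. The slicing conjecture via small ball estimates. Preprint, 2025.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BGP} S. Brazitikos, A. Giannopoulos and M. Pafis. Half-space depth of log-concave probability measures. \emph{Probab. Theory Related Fields} 188, 2024.
\bibitem{CK} Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. Preprint, 2026 (cited from memory).
\bibitem{CE} D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. \emph{Canad. J. Math.} 69, 2017.
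\bibitem{DT} D. Donoho and J. Tanner. Observed universality of phase transitions in high-dimensional geometry. \emph{Phil. Trans. R. Soc. A} 367, 2009.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.
\bibitem{GGGMT} A. N. Gorban, A. Golubkov, B. Grechuk, E. M. Mirkes and I. Y. Tyukin. Correction of AI systems by linear discriminants: probabilistic foundations. \emph{Information Sciences} 466, 2018.
\bibitem{Augmented} A. N. Gorban, B. Grechuk and I. Y. Tyukin. Augmented artificial intelligence: a conceptual framework. arXiv:1802.02172.
\bibitem{GT} A. N. Gorban and I. Y. Tyukin. Stochastic separation theorems. \emph{Neural Networks} 94, 2017.
\bibitem{GGT} B. Grechuk, A. N. Gorban and I. Y. Tyukin. General stochastic separation theorems with optimal bounds. \emph{Neural Networks} 138, 2021.
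\bibitem{GM} O. Gu\'edon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. \emph{Geom. Funct. Anal.} 21, 2011.
\bibitem{Klartag} B. Klartag. Logarithmically-concave moment measures I. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 2116, 2014.
\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35, 2025.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{LM} C. Lucibello and M. M\'ezard. Exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.} 132, 2024.
\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{OneShot} One-shot separation theorems. arXiv:2612.31976, 2026.
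\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Paouris} G. Paouris. Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.} 16, 2006.
\bibitem{Ramsauer} H. Ramsauer et al. Hopfield networks is all you need. \emph{ICLR}, 2021.
\bibitem{SGT} O. J. Sutton, A. N. Gorban and I. Y. Tyukin. Towards a mathematical understanding of learning from few examples with nonlinear feature maps. arXiv:2211.03607.
\end{thebibliography}

\end{document}
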